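# A Sharp Sparsity Threshold for Lognormality in Bayesian Networks with Positive, Asymmetric Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Druzdzel argued that the probabilities of the states of a Bayesian network tend to be lognormally distributed, and expected a better fit in sparse networks. This paper determines how much sparsity guarantees lognormality. We consider $n$ variables with $k$ outcomes each, whose conditional distributions have all entries at least $\eta$ and some entry at least $\zeta$, for fixed $\eta>0$ and $1/k<\zeta<1-(k-1)\eta$. Suppose that each variable has at most $d$ parents and at most $\Delta$ children, where $d\le\Delta$. There is an explicit constant $R$, determined by $k$, $\eta$ and $\zeta$, such that lognormality holds in the limit if $(Rd+2\ln\Delta)/\ln n$ stays below a constant smaller than 1. If this ratio stays above a constant larger than 1, lognormality can fail. If in addition $d\to\infty$, the standardized log-probability can converge to any distribution with mean 0 and variance 1. The proof finds the exact exponential rate at which the smallest possible variance per variable of the log-probability decays with $d$.

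## 1 INTRODUCTION

A probabilistic model assigns a number to each of exponentially many states, and the histogram of these numbers is a basic summary of the model. Druzdzel (1994) observed that in a Bayesian network the log-probability of a randomly picked state is a sum with one term per variable. He appealed to the central limit theorem to derive a lognormal histogram for models whose conditional distributions are identical or identically distributed. For other models he gave informal reasons to expect the same shape: elicited probabilities lie in a limited range, experts favor a few landmark values, and practical graphs are sparse. In this paper we ask how sparse the graph must be for the conclusion to hold for every choice of asymmetric tables from a given range.

Later work does not seem to answer this question. Castillo et al. (1995) found the lognormal fit unreliable in the tails and replaced it with an extreme value model, without determining when it is correct in the bulk. Limit theorems for sums with a sparse dependency graph (Janson, 1988), including recent quantitative versions (Janisch & Lehéricy, 2022), require the variance of the sum to be large. That requirement is the difficulty here. The term of a variable can be cancelled by the terms of its children, so asymmetric tables need not produce a large variance.

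We find how far this cancellation can go. With $d$ parents per variable, the smallest variance per variable of a large network is $e^{-Rd+o(d)}$, for an explicit constant $R$. This yields a sharp threshold. In particular, when the numbers of parents and children have a common bound, lognormality is guaranteed if the bound is below $(1-\varepsilon)(\ln n)/R$. Above $(1+\varepsilon)(\ln n)/R$, every standardized limit distribution is possible.

Throughout, the variables have a fixed number of outcomes, and the conditional distributions are bounded away from zero and from the uniform distribution. The results concern the worst case over all such tables. They are asymptotic and describe the bulk of the histogram. The counterexamples assume that at least as many children as parents are allowed.

Section 2 defines the models and the constant $R$, and recalls the limit theorem that we need. Section 3 states the main results. Section 3.1 bounds the variance in arbitrary networks, Section 3.2 constructs networks that attain the exponent, and Section 3.3 derives the threshold. Section 3.4 treats landmark probabilities. Section 4 computes the threshold for binary variables, and Section 5 discusses the consequences.

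## 2 PRELIMINARIES

### 2.1 ADMISSIBLE MODELS

Fix an integer $k\ge2$ and numbers $\eta>0$ and $\zeta$ with

$$1/k<\zeta<1-(k-1)\eta .$$

A *row* is a probability distribution on $\{1,\dots,k\}$. It is *admissible* if all its entries are at least $\eta$ and its largest entry is at least $\zeta$. A Bayesian network is admissible if each of its prior and conditional distributions is an admissible row. For $k=2$, this says that the less likely outcome always has probability in $[\eta,1-\zeta]$. The flattest and the sharpest admissible rows are

$$a=\Big(\zeta,\frac{1-\zeta}{k-1},\dots,\frac{1-\zeta}{k-1}\Big),\qquad b=\big(1-(k-1)\eta,\ \eta,\dots,\eta\big).$$

Variables are numbered so that parents precede children. The *family* of a variable consists of the variable and its parents.

### 2.2 STATE PROBABILITIES

As in (Druzdzel, 1994), we pick a state $X=(X_1,\dots,X_n)$ uniformly from all $k^n$ states. Unless another distribution is indicated, probabilities and expectations refer to this choice, and $\|f\|=(\mathbb E f^2)^{1/2}$. The logarithm of the probability $p(X)$ that the network assigns to the state is

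$$L=\ln p(X)=\sum_{i=1}^n Y_i ,$$

where $Y_i$ is the logarithm of the table entry used by variable $i$. The term $Y_i$ depends only on the family of $i$ and lies in $[-A,0]$, where $A=\ln(1/\eta)$.

Write $\sigma^2=\operatorname{Var}L$. A sequence of networks with $n\to\infty$ is *lognormal* if $(L-\mathbb EL)/\sigma$ converges in distribution to $N(0,1)$.

### 2.3 THE EXPONENT

For a row $r$, let $D(r)=\sum_x r(x)\ln(kr(x))$ be its divergence from the uniform row. For an admissible row $q$, put $\mu_q=\frac1k\sum_x\ln q(x)$ and

$$I_q(z)=\min\Big\{D(r):\ \sum_x r(x)\ln q(x)=z\Big\},$$

with $\min\emptyset=\infty$. This is the cost of biasing the choice of an outcome so that its mean log-probability moves from $\mu_q$ to $z$. The function $I_q$ is convex, vanishes only at $\mu_q$, and has compact intervals as sublevel sets. It has the standard dual form (Dembo & Zeitouni, 1998, Section 2.1)

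$$I_q(z)=\sup_{t\in\mathbb R}\Big\{tz-\ln\Big(\frac1k\sum_x q(x)^t\Big)\Big\}.\tag{1}$$

Our exponent is

$$R=\min_z\ \max\{I_a(z),I_b(z)\}.$$

**Lemma 1**

*(i) $0<R<\ln k$.*

*(ii) For every $\varepsilon>0$ there are $z_1\ne z_2$ such that $I_q(z_1)\le R+\varepsilon$ and $I_q(z_2)\le R+\varepsilon$ for all admissible $q$.*

*(iii) For every $R'\in(0,R)$ there are $z\in\mathbb R$ and $s,t>0$ such that the numbers $\alpha_x=e^{-z}a(x)$ and $\beta_x=e^{-z}b(x)$ satisfy*

$$\frac1k\sum_x\alpha_x^{-s}\le e^{-R'},\qquad \frac1k\sum_x\beta_x^{\,t}\le e^{-R'}.\tag{2}$$

**Proof.** Let $\Phi=\max\{I_a,I_b\}$.

(i) For $q\in\{a,b\}$ we have $\mu_q<-\ln k<\sum_xq(x)\ln q(x)$. Every $z$ near $-\ln k$ is therefore attained by a mixture $r$ of $q$ and the uniform row, and $D(r)\le D(q)<\ln k$. So $\Phi<\ln k$ on an open interval. By compactness of its sublevel sets, $\Phi$ attains its minimum.

The row $a$ lies strictly between the uniform row and $b$. The function $q\mapsto\mu_q$ is strictly concave and largest at the uniform row, so $\mu_b<\mu_a$. Hence $\Phi$ never vanishes.

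(ii) An admissible row $q$ is a mixture of permutations of $b$. Also, $a$ is a mixture of permutations of $q$: put the largest entry first, average the others, and then mix with the uniform row. The function $q\mapsto\sum_xq(x)^t$ is symmetric. It is concave for $t\in[0,1]$ and convex otherwise. Thus $\sum q(x)^t$ is at least $\sum b(x)^t$ in the first case and at least $\sum a(x)^t$ in the second. By (1), $I_q\le\Phi$.

Let $z_1$ minimize $\Phi$. Obtain $z_2$ by moving $z_1$ slightly toward another point at which $\Phi$ is finite. By convexity, a small enough move keeps $\Phi(z_2)\le R+\varepsilon$.

(iii) The sets $\{I_b\le R'\}$ and $\{I_a\le R'\}$ are disjoint compact intervals containing $\mu_b$ and $\mu_a$. Choose $z$ strictly between them. Then $\mu_b<z<\mu_a$, and both $I_a(z)$ and $I_b(z)$ exceed $R'$. By Jensen's inequality, the expression in braces in (1) is at most $t(z-\mu_q)$. It must therefore exceed $R'$ at a positive argument $t$ for $q=b$, and at a negative argument $-s$ for $q=a$. This gives (2). ∎

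### 2.4 CENTRAL LIMIT THEOREM FOR DEPENDENT TERMS

A *dependency graph* for a collection of random variables is a graph on the collection in which any two disjoint subcollections with no edge between them are independent. We use the following case of (Janson, 1988, Theorem 2).

**Theorem 1** *For each $n$, let $Y_1,\dots,Y_n$ be bounded by a constant independent of $n$ and have a dependency graph with degrees at most $M_n$, where $M_n\ge1$. Let $\sigma_n^2$ be the variance of their sum. If $(n/M_n)^{1/m}M_n/\sigma_n\to0$ for some integer $m\ge3$, then the standardized sum converges in distribution to $N(0,1)$.*

Suppose that each variable has at most $d$ parents and $\Delta$ children. Joining $Y_i$ and $Y_j$ when their families meet gives a dependency graph with degrees at most $(d+1)(\Delta+1)$. A sequence of networks with entries bounded away from zero is therefore lognormal whenever

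$$\sigma\ge n^{\gamma}(d+1)(\Delta+1)\quad\text{for some }\gamma>0\text{ and all large }n.\tag{3}$$

## 3 THE THRESHOLD FOR LOGNORMALITY

The first result identifies $R$ as the rate at which additional parents can suppress the variance.

**Theorem 2** *For every $\varepsilon>0$ there is $C=C(k,\eta,\zeta,\varepsilon)$ such that the following hold for all $n,d\ge1$.*

*(a) Every admissible network with $n$ variables and at most $d$ parents per variable satisfies*
$$\sigma^2\ge C^{-1}\,n\,e^{-(R+\varepsilon)d}.$$

*(b) Some admissible network with $n$ variables, and with at most $d$ parents and $d$ children per variable, satisfies*
$$\sigma^2\le C\big(1+n\,e^{-(R-\varepsilon)d}\big).$$

The second result is the threshold.

**Theorem 3** *Let $1\le d_n,\Delta_n\le n$ be integers, and put*

$$\lambda_n=\frac{R\,d_n+2\ln\Delta_n}{\ln n}.$$

*Consider sequences of admissible networks with $n$ variables, each variable having at most $d_n$ parents and $\Delta_n$ children.*

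*(a) If $\limsup\lambda_n<1$, every such sequence is lognormal.*

*(b) If $\liminf\lambda_n>1$ and $d_n\le\Delta_n$, then for some such sequence $(L-\mathbb EL)/\sigma$ converges to a distribution on two points. If also $d_n\to\infty$, every distribution with mean 0 and variance 1 is the limit for some such sequence.*

Since $R<\ln k$, a bound of $\log_kn$ parents and $n^{o(1)}$ children guarantees lognormality for every fixed $\eta$ and $\zeta$.

### 3.1 ARBITRARY ADMISSIBLE NETWORKS

To prove Theorem 2(a), we bias the choice of the state in two ways that give $L$ very different means. Bounding fluctuations from below by a change of measure is a familiar method (see, e.g., Chatterjee, 2019). Our biased distributions may be exponentially far from uniform, so we will pay for the bias on only one family at a time.

#### 3.1.1 A Local Change of Measure

The next lemma truncates a likelihood ratio before projecting it, a device also used in the conditional low-degree method (Bandeira et al., 2022).

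**Lemma 2** *Let $Q$ be a distribution on states under which every conditional distribution $r$ of a variable, given all earlier variables, has $D(r)\le R_0$. Let $\varphi$ be a sum of at most $J$ functions, each depending on at most $w$ variables and bounded by $A$ in absolute value. For $0<\varepsilon\le1$ there is $\gamma=\gamma(k,\varepsilon)>0$ such that*

$$|\mathbb E_Q\varphi|\le\big(Je^{(R_0+\varepsilon)w}\big)^{1/2}\,\|\varphi\|+AJ^2e^{-\gamma w}.$$

**Proof.** Put $\Lambda=e^{(R_0+\varepsilon)w}$. For a set $S$ of at most $w$ variables, let $Z_S$ be the density of the marginal of $Q$ on $S$ with respect to the uniform distribution. Then, $Q$-almost surely,

$$Z_S=\prod_{i\in S}k\,r_i(X_i),$$

where $r_i$ is the conditional distribution of $X_i$ given the earlier variables *in $S$*. Each $r_i$ is a mixture of the conditional distributions in the hypothesis, so $D(r_i)\le R_0$ by convexity.

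We have $e^v\le1+v+kv^2$ for $v\le\ln k$, and $y\ln^2y$ is bounded on $(0,k]$. Hence there is $c=c(k)\ge1$ such that, for all rows $r$ and all $\theta\in(0,1]$,

$$\sum_xr(x)\,(kr(x))^\theta\le1+\theta D(r)+c\theta^2 .$$

Successive conditioning gives $\mathbb E_QZ_S^\theta\le e^{(\theta R_0+c\theta^2)w}$. Markov's inequality with $\theta=\varepsilon/(2c)$ yields

$$Q(Z_S>\Lambda)\le e^{-\gamma w},\qquad\gamma=\varepsilon^2/(4c).$$

Let $S_1,S_2,\dots$ be the sets on which the summands of $\varphi$ depend, and let $\Gamma$ be the event that $Z_{S_j}\le\Lambda$ for all $j$. The complement of $\Gamma$ contributes at most $AJ\cdot Je^{-\gamma w}$ to $|\mathbb E_Q\varphi|$. The contribution of $\Gamma$ is $\mathbb E[u\varphi]$, where $u(x)=k^nQ(x)\mathbf 1_\Gamma(x)$.

The function $u_j=\mathbb E[u\mid X_{S_j}]$ is at most $Z_{S_j}$, and it vanishes where $Z_{S_j}>\Lambda$. Thus $0\le u_j\le\Lambda$ and $\mathbb Eu_j\le1$, so $\|u_j\|^2\le\Lambda$.

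Choose an orthonormal basis of the functions of one variable that contains the constant 1, and form the product basis on states. Let $\mathcal B_j$ be the set of basis functions that involve only variables in $S_j$, and let $\mathcal B=\bigcup_j\mathcal B_j$. Since $\varphi$ lies in the span of $\mathcal B$, the Cauchy–Schwarz inequality gives

$$\mathbb E[u\varphi]^2\le\|\varphi\|^2\sum_{\chi\in\mathcal B}\mathbb E[u\chi]^2\le\|\varphi\|^2\sum_j\|u_j\|^2\le J\Lambda\|\varphi\|^2.\qquad∎$$

#### 3.1.2 Proof of Theorem 2(a)

Assume $\varepsilon\le1$, and take $z_1,z_2$ from Lemma 1(ii). Put $\delta=|z_1-z_2|$ and $K=2+2A/\delta$. Call a variable a *hub* if it has more than $Kd$ children. There are at most $nd$ arcs, and so at most $n/K$ hubs.

For $\nu=1,2$, define a network $Q_\nu$ on the same graph. Every row of a hub is replaced by the uniform row. Every row $q$ of any other variable is replaced by a row $r$ with

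$$\sum_xr(x)\ln q(x)=z_\nu,\qquad D(r)\le R+\varepsilon .$$

The functions $Y_i$ and $L$ are still computed from the original tables. If $i$ is not a hub, then $\mathbb E_{Q_\nu}Y_i=z_\nu$. For a hub, the two means differ by at most $A$. Hence

$$|\mathbb E_{Q_1}L-\mathbb E_{Q_2}L|\ge\delta n-(\delta+A)\frac nK=\frac{\delta n}2.\tag{4}$$

Now form the martingale differences of $L$ under the uniform distribution,

$$M_i=\mathbb E[L\mid X_1,\dots,X_i]-\mathbb E[L\mid X_1,\dots,X_{i-1}].$$

They satisfy $L-\mathbb EL=\sum_iM_i$ at every state, and $\sigma^2=\sum_i\|M_i\|^2$.

For fixed $x_1,\dots,x_{i-1}$, the function $M_i$ has uniform average zero over $x_i$. If $i$ is a hub, it follows that $\mathbb E_{Q_\nu}M_i=0$.

Suppose that $i$ is not a hub. Then $M_i$ is the sum over $j$ of

$$\mathbb E[Y_j\mid X_1,\dots,X_i]-\mathbb E[Y_j\mid X_1,\dots,X_{i-1}].$$

By independence of the coordinates, this difference vanishes unless $j$ is $i$ or a child of $i$, and it depends only on the family of $j$. Its absolute value is at most $A$. So Lemma 2 applies to $M_i$ with $J=Kd+1$, $w=d+1$ and $R_0=R+\varepsilon$.

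Summing over $i$ and $\nu$, and using (4) and $\sum_i\|M_i\|\le\sigma\sqrt n$, we obtain

$$\frac{\delta n}2\le2\big(Je^{(R+2\varepsilon)(d+1)}\big)^{1/2}\sigma\sqrt n+2nAJ^2e^{-\gamma(d+1)}.$$

There is $d_0=d_0(k,\eta,\zeta,\varepsilon)$ such that the last term is at most $\delta n/4$ for $d\ge d_0$. For these $d$,

$$\sigma^2\ge\frac{\delta^2\,n}{64\,(Kd+1)}\,e^{-(R+2\varepsilon)(d+1)}.$$

For $d<d_0$, the bound for $d_0$ applies. This proves the claim with $3\varepsilon$ in place of $\varepsilon$, which suffices. ∎

### 3.2 NETWORKS WITH ALMOST COMPLETE CANCELLATION

Along a Markov chain, a sum of local terms has bounded variance when it telescopes (see Dolgopyat & Sarig, 2023, for the general theory). We construct admissible tables for which $L$ telescopes up to errors of the size allowed by Theorem 2(a).

#### 3.2.1 A Feedback Rule

Fix $R'\in(0,R)$, and take $z,s,t,\alpha,\beta$ from Lemma 1(iii). Note that $\alpha_1<\beta_1$ and that $\alpha_x>\beta_x$ for $x\ge2$.

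Think of $h>0$ as the product of the table entries used so far, divided by a target of $e^z$ per variable. When $h$ is small we use the flat row $a$, under which $\ln h$ tends to rise. When $h$ is large we use the sharp row $b$, under which it tends to fall. Precisely, outcome $x$ changes $h$ to $f_x(h)$, where

$$f_x(h)=\begin{cases}\alpha_xh,&h\le1/\alpha_x,\\ 1,&1/\alpha_x\le h\le1/\beta_x,\\ \beta_xh,&h\ge1/\beta_x\end{cases}\qquad(x\ge2),$$

and $f_1(h)=e^{-z}h-(k-1)f_2(h)$. The slopes of $f_1$ are $\alpha_1$, $e^{-z}$ and $\beta_1$. All the maps are thus continuous and nondecreasing. The row used at $h$ is

$$q_h(x)=e^zf_x(h)/h.\tag{5}$$

Its entries sum to 1, and its last $k-1$ entries are equal and lie between $b(2)$ and $a(2)$. So $q_h$ is on the segment from $a$ to $b$ and is admissible. It also follows that $f_x(h)/h$ lies between $\alpha_x$ and $\beta_x$. Each map therefore changes $\ln h$ by at most

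$$B=\max_x\max\{|\ln\alpha_x|,|\ln\beta_x|\}.$$

A variable with $d$ parents cannot know $h$ exactly. We need the rule to forget its starting point at rate $R'$. We show this by passing to the inverse maps, which is a form of the duality of Siegmund (1976).

**Lemma 3** *Let $F_j=f_{X_j}\circ\dots\circ f_{X_1}$, with $F_0$ the identity, and let $W_j=\ln F_j(e^B)-\ln F_j(e^{-B})$. There is a constant $C_0$ such that $\mathbb EW_j^2\le C_0(j+1)e^{-R'j}$ for all $j\ge0$.*

**Proof.** For $y>0$ let $g_x(y)=\max\{h:f_x(h)\le y\}$. Then $f_x(h)\le y$ if and only if $h\le g_x(y)$.

For $x\ge2$, the value $g_x(y)$ is $y/\alpha_x$ when $y<1$ and $y/\beta_x$ when $y\ge1$. For $x=1$ we always have $y/\beta_1\le g_1(y)\le y/\alpha_1$. Consequently, for every $x$,

$$g_x(y)\le y/\alpha_x\ \text{ if }y<1,\qquad g_x(y)\ge y/\beta_x\ \text{ if }y\ge1 .$$

Let $\psi(y)=\min\{y^s,y^{-t}\}$. If $y<1$, then $\psi(g_x(y))\le y^s\alpha_x^{-s}$. If $y\ge1$, then $\psi(g_x(y))\le y^{-t}\beta_x^t$. In both cases (2) gives

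$$\frac1k\sum_x\psi(g_x(y))\le e^{-R'}\psi(y).$$

For $G_j=g_{X_1}\circ\dots\circ g_{X_j}$, iteration yields $\mathbb E\psi(G_j(y))\le e^{-R'j}\psi(y)$.

The event $F_j(e^{-B})\le y<F_j(e^B)$ is the same as $e^{-B}\le G_j(y)<e^B$. On this event $\psi(G_j(y))\ge e^{-B(s+t)}$. By Fubini's theorem and Markov's inequality,

$$\mathbb EW_j=\int_0^\infty\Pr\big(F_j(e^{-B})\le y<F_j(e^B)\big)\frac{dy}y\le e^{B(s+t)}\Big(\frac1s+\frac1t\Big)e^{-R'j}.$$

Finally, $0\le W_j\le2B(j+1)$. ∎

#### 3.2.2 Proof of Theorem 2(b)

Assume $\varepsilon<R$, and take $R'=R-\varepsilon/2$. We run the rule on the last $d$ outcomes only. Let $H_0=1$ and

$$H_i=f_{X_i}\circ\dots\circ f_{X_{\max(1,\,i-d+1)}}(1).$$

Give variable $i$ the row $q_{H_{i-1}}$. This defines an admissible network in which the parents of a variable are among its $d$ immediate predecessors. Each variable therefore also has at most $d$ children.

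By (5), $Y_i=z+\ln f_{X_i}(H_{i-1})-\ln H_{i-1}$. For $i\le d$ we have $f_{X_i}(H_{i-1})=H_i$. Hence

$$L=nz+\ln H_n+\sum_{d<i\le n}e_i,\qquad e_i=\ln f_{X_i}(H_{i-1})-\ln H_i .$$

For $i>d$, put $F=f_{X_i}\circ\dots\circ f_{X_{i-d+1}}$. Then $e_i=\ln F(f_{X_{i-d}}(1))-\ln F(1)$. Both arguments of $F$ lie in $[e^{-B},e^B]$, so monotonicity gives $\|e_i\|\le\|W_d\|$. The terms $e_i$ and $e_j$ are independent when $|i-j|>d$. By Lemma 3,

$$\operatorname{Var}\Big(\sum_ie_i\Big)\le C_0\,n\,(2d+1)(d+1)\,e^{-R'd}.$$

To bound $\ln H_n$ we use backward iteration (Diaconis & Freedman, 1999). Let $U_0=1$ and $U_j=f_{X_n}\circ\dots\circ f_{X_{n-j+1}}(1)$, so that $H_n=U_{\min(n,d)}$. The same monotonicity argument gives $\|\ln U_{j+1}-\ln U_j\|\le\|W_j\|$. Thus $\|\ln H_n\|\le\sum_{j\ge0}\|W_j\|$, a finite constant independent of $n$ and $d$.

Combining the two bounds, and absorbing the polynomial in $d$ into $e^{\varepsilon d/2}$, proves the claim. ∎

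### 3.3 LIMIT DISTRIBUTIONS

We now prove Theorem 3, omitting the subscript $n$ on $d$ and $\Delta$.

#### 3.3.1 Below the Threshold

There is $\gamma>0$ such that $Rd+2\ln\Delta\le(1-4\gamma)\ln n$ for large $n$. In particular, $d\le(\ln n)/R$. Apply Theorem 2(a) with $\varepsilon=\gamma R$, so that $e^{\varepsilon d}\le n^\gamma$. It gives

$$\sigma^2\ge C^{-1}n^{3\gamma}\Delta^2 .$$

Since $d=O(\ln n)$, condition (3) holds. This proves part (a).

#### 3.3.2 Above the Threshold

There is $\gamma>0$ such that $n^{1+\gamma}\le e^{Rd}\Delta^2$ for large $n$. Since $d\le\Delta$, we have $\Delta\to\infty$.

Fix $j\ge1$ with $j\le d$ for all large $n$. Let $V$ be any function of $X_1,\dots,X_j$ with mean 0 and variance 1. We construct networks whose limit is the distribution of $V$. Put $N=\lfloor\Delta/2\rfloor$, and divide the variables into three groups.

1. The variables $X_1,\dots,X_j$ have no parents and use the row $a$.

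2. Each of the next $N$ variables has parents $X_1,\dots,X_j$. It uses a row $q$ on the segment from $a$ to $b$ with
$$\mu_q=\frac{\mu_a+\mu_b}2+\kappa V,\qquad\kappa=\frac{\mu_a-\mu_b}{2\max|V|}.$$
Such a row exists by continuity.

3. The remaining variables form a separate component, given by Theorem 2(b) with $R-\varepsilon=R/(1+\gamma)$.

The first two groups form a pointer to one of several product distributions, as in (Canonne et al., 2016). The whole network is admissible and obeys both degree bounds.

The first group contributes a bounded amount to $L$. Given the first group, the terms of the second are independent and bounded. Their sum is thus a constant plus $\kappa NV$, up to a centered error of variance at most $A^2N$. The third group contributes variance at most

$$C\big(1+ne^{-Rd/(1+\gamma)}\big)\le C\big(1+\Delta^{2/(1+\gamma)}\big)=o(N^2).$$

Hence $\|L-\mathbb EL-\kappa NV\|=o(N)$. It follows that $\sigma\sim\kappa N$ and that $(L-\mathbb EL)/\sigma$ converges in distribution to $V$. Taking $j=1$ and a two-valued $V$ proves the first assertion of (b).

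Now suppose $d\to\infty$, so that every fixed $j$ is allowed. Let $\pi$ be a distribution with mean 0 and variance 1. Average its quantile function over each of $k^j$ equal subintervals of $(0,1)$. As $j\to\infty$, these step functions converge to the quantile function in mean square. After rescaling to variance 1, they define functions $V_j$ of $X_1,\dots,X_j$ whose distributions converge to $\pi$. Each of these distributions is a limit by the construction above. Letting $j$ grow slowly enough with $n$ gives the limit $\pi$. ∎

### 3.4 MODELS WITH LANDMARK PROBABILITIES

The networks of Section 3.2 use finely tuned numbers. Druzdzel (1994) suggested that the use of a few landmark probabilities favors lognormality. For suitable landmarks, it does so even with polynomially many parents.

Let $P\subset(0,1)\setminus\{1/2\}$ be a finite set of rational numbers, closed under $v\mapsto1-v$. Call $P$ *separating* if any two equal products of the same number of elements of $P$ have the same number of factors above $1/2$. For example, $\{0.2,0.3,0.7,0.8\}$ is separating. The number of factors and the exponents of the primes 2, 3 and 7 determine all four multiplicities.

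**Theorem 4** *For every separating set $P$ there is $\gamma_P>0$ such that every sequence of binary networks with entries in $P$, and with at most $n^{\gamma_P}$ parents and $n^{\gamma_P}$ children per variable, is lognormal.*

**Proof.** We use the theorem of Baker and Feldman (Baker, 1975, Theorem 3.1). It provides $\kappa=\kappa(P)$ such that a nonzero sum $\sum_{v\in P}c_v\ln v$, with integers $|c_v|\le M$ and $M\ge2$, has absolute value at least $M^{-\kappa}$.

Let $d,\Delta\ge1$ bound the numbers of parents and children. Let $T$ count the variables that take the more likely outcome of their row. Each variable does so with probability $1/2$ given the earlier ones, so $T$ is binomial with variance $n/4$.

Write $\nabla_if$ for the change in $f$ when $X_i$ is flipped. The Fourier expansion on the binary cube gives $\sum_i\|\nabla_if\|^2=4\sum_S|S|\hat f(S)^2$. Since $L$ has degree at most $d+1$,

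$$\sum_i\|\nabla_iT\|^2\ge n,\qquad\sum_i\|\nabla_iL\|^2\le4(d+1)\sigma^2 .$$

A flip changes at most $\Delta+1$ factors of $p$. So $|\nabla_iT|\le\Delta+1$, and $\nabla_iL$ is a sum of the above form with $M=\Delta+1$. Because $P$ is separating, $\nabla_iL\ne0$ whenever $\nabla_iT\ne0$. Thus $|\nabla_iL|\ge(\Delta+1)^{-\kappa-1}|\nabla_iT|$, and

$$\sigma^2\ge\frac n{4(d+1)(\Delta+1)^{2\kappa+2}}.$$

This implies (3) when $\gamma_P$ is small enough. ∎

## 4 EXAMPLE: BINARY VARIABLES

Let $k=2$, and let the less likely outcome always have probability in $[\eta,\xi]$, where $\xi=1-\zeta<1/2$. For $r=\big(\frac{1+\tau}2,\frac{1-\tau}2\big)$, the constraint in the definition of $I_q(z)$ reads

$$z=\mu_q+\frac\tau2\ln\frac{q(1)}{q(2)}.$$

It determines $\tau$, and $D(r)$ increases with $|\tau|$. The minimum defining $R$ is therefore attained at the level $z$ where $\tau=-m$ for $a$ and $\tau=m$ for $b$, because moving $z$ in either direction increases one of the two costs. Solving for $m$ gives

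$$m=\frac{\ln\dfrac{\xi(1-\xi)}{\eta(1-\eta)}}{\ln\dfrac{(1-\xi)(1-\eta)}{\xi\eta}}\in(0,1),\qquad R=\frac{1+m}2\ln(1+m)+\frac{1-m}2\ln(1-m).$$

The table gives rounded values, with the threshold for a common bound on the numbers of parents and children.

| Range $[\eta,\xi]$ | $m$ | $R$ | Threshold |
|---|---|---|---|
| $[0.1,\ 0.3]$ | 0.278 | 0.0392 | $25.5\ln n$ |
| $[0.001,\ 0.1]$ | 0.494 | 0.128 | $7.8\ln n$ |
| $[0.01,\ 0.4]$ | 0.638 | 0.220 | $4.5\ln n$ |

As $\eta\to0$, we have $R\to\ln2$. The coefficient in the guarantee of $\log_2n$ parents therefore cannot be improved for all ranges at once.

As the range shrinks to a point, $R\to0$ and the coefficient of the threshold grows without bound. This agrees with Druzdzel's case of identical conditional distributions, in which the terms $Y_i$ are independent on every graph. By Theorem 3, however, that case is fragile. Any range of positive length allows every standardized limit distribution, with $O(\ln n)$ parents and children per variable.

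## 5 CONCLUSION

For admissible tables and $d\le\Delta$, sparsity guarantees a lognormal histogram up to the boundary $e^{Rd}\Delta^2=n^{1+o(1)}$, and no further. The two factors have different origins. Parents allow the terms of the log-probability to cancel, which can reduce its variance to about $ne^{-Rd}$. Children allow a single variable to contribute variance of order $\Delta^2$. Lognormality can fail once the second quantity exceeds the first.

Druzdzel's practical conclusion, that a small fraction of the states carries most of the probability, holds on both sides of the boundary by a standard Bhattacharyya estimate. Let $\omega=\sum_x\sqrt{a(x)/k}<1$. Concavity gives $\sum_x\sqrt{q(x)/k}\le\omega$ for every admissible row. Summing out the variables in reverse order then shows that the sum of $\sqrt{p(x)k^{-n}}$ over all states is at most $\omega^n$. So the states with $p(x)\ge k^{-n}$ form a fraction at most $\omega^n$ of all states, and they carry probability at least $1-\omega^n$.

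This concentration need not be visible in the bulk of the histogram. With $d\ge(1+\varepsilon)(\ln n)/R$, the networks of Section 3.2 have bounded $\sigma$. By Chebyshev's inequality, 99% of their states have probabilities within a constant factor of one another, although every conditional distribution is asymmetric. Nearly all of the probability lies on an exponentially small fraction of exceptional states.

We have not determined what happens when $\lambda_n\to1$, or the exact threshold when fewer children than parents are allowed.

## References

Baker, A. (1975). *Transcendental Number Theory*. Cambridge University Press.

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S., & Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *Advances in Neural Information Processing Systems*, 35.

Canonne, C. L., Diakonikolas, I., Kane, D. M., & Stewart, A. (2016). Testing Bayesian networks. arXiv:1612.03156.

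Castillo, E. F., Bouckaert, R. R., Sarabia, J. M., & Solares, C. (1995). Error estimation in approximate Bayesian belief network inference. *Proceedings of UAI-95*. arXiv:1302.4934.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 47, 2140–2171.

Dembo, A., & Zeitouni, O. (1998). *Large Deviations Techniques and Applications* (2nd ed.). Springer.

Diaconis, P., & Freedman, D. (1999). Iterated random functions. *SIAM Review*, 41, 45–76.

Dolgopyat, D., & Sarig, O. (2023). *Local Limit Theorems for Inhomogeneous Markov Chains*. Springer.

Druzdzel, M. J. (1994). Some properties of joint probability distributions. *Proceedings of UAI-94*, 187–194. arXiv:1302.6802.

Janisch, M., & Lehéricy, T. (2022). Berry–Esseen-type estimates for random variables with a sparse dependency graph. arXiv:2212.02590.

Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Annals of Probability*, 16, 305–312.

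Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Annals of Probability*, 4, 914–924.
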